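# Simultaneous Global and Local Adaptivity over Convex Classes in Gaussian Noise: A Reduction to Optimal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one estimator can be nearly optimal for several losses and several parameter classes, in a Gaussian linear model with known noise level. For $K$ convex classes with a common point, each carrying its own seminorm loss, we determine the jointly attainable risks up to a factor of order $\sqrt{1+\log K}$. The only obstacles are the individual minimax risks and a deterministic recovery problem.

For nested symmetric convex classes we obtain a result that is sharp up to an absolute constant. Among estimators that return zero on pure noise with probability at least $1-1/N$, one is optimal for every class and every loss. This holds provided that $N$ bounds the number of class–loss pairs and, for each loss, the ratios between the moduli of continuity of the classes.

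We apply these results to global and pointwise adaptation in regression, and to adaptation without logarithmic loss over anisotropic Nikol'skii classes with integrability indices in $(1,\infty)$, under an embedding condition. The estimators are obtained by an existence argument.

**Keywords:** Adaptivity; Convex class; Denoising; Global risk; Local risk; Modulus of continuity; Optimal recovery.

**AMS Subject Classification:** Primary 62G05, Secondary 62C20, 62G08.

## 1 Introduction

Suppose that an unknown function $f$ is observed through

$$y_i=f(x_i)+\epsilon z_i,\qquad i=1,\dots,n, \tag{1}$$

where the $z_i$ are independent standard normal variables. An estimate may be judged by its integrated error or by its error at individual points. One would like it to do well in both respects without knowing how smooth $f$ is.

Building on Hall, Kerkyacharian and Picard (1999), Cai (1999) studied this problem for wavelet block thresholding. Global accuracy calls for long blocks and local accuracy for short ones, and the two demands meet at length $\log n$. The resulting estimator, *BlockShrink*, attains the global minimax rate and the adaptive pointwise rate over Hölder-type classes. It also returns zero on pure noise with high probability. It is natural to ask whether this reconciliation depends on wavelets, on Hölder smoothness, or on the two particular losses.

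Much is known for a single loss. Lepski (1990) and Brown and Low (1996) showed that pointwise adaptation has a logarithmic cost, and Lepski (1991) gave a general method for nested classes. For a linear functional on convex classes, the minimax risk and the cost of adaptation are described by moduli of continuity (Donoho, 1994; Cai and Low, 2005b). The work closest to ours in generality is Juditsky and Nemirovski (2022). They treat finite unions of convex sets under one seminorm loss, and obtain nearly optimal procedures from pairwise tests.

The results we know for several losses concern specific smoothness scales. Donoho, Johnstone, Kerkyacharian and Picard (1995) cover Besov and Triebel classes and losses up to logarithmic factors. Schmidt-Hieber (2013) attains the exact rates over Hölder balls for all $L_p$ losses. Cai and Low (2005a) study losses that interpolate between local and global. Cai, Low and Zhao (2007) show that global and pointwise minimaxity can be incompatible even on one Besov ball.

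In the present paper we give a criterion for arbitrary convex classes and arbitrary seminorm losses. Once each of $K$ estimation problems can be solved separately, solving them together reduces to a deterministic problem, in which the noise is one unknown vector of length about $\sigma\sqrt{\log K}$. Here $\sigma=\epsilon/\sqrt n$. When $K$ is a power of $n$, this vector has the energy of the noise in a single block of $\log n$ coefficients. The reduction of Donoho, Johnstone, Kerkyacharian and Picard (1995) allows that much energy in every coefficient, and so incurs logarithmic factors in the global risk.

Section 2 fixes notation and Section 3 states the criterion. Section 4 solves the deterministic problem for symmetric convex classes that are either nested or solid in a common basis. Section 5 returns to global and local adaptivity. In particular, adaptation in $L_p$ costs only a constant factor on every nested scale of symmetric convex translation invariant classes on a grid, for all $p$ at once, whenever the minimax risk exceeds $\sigma$ by a power of $n$. Section 6 discusses limitations, and Section 7 contains the proofs.

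## 2 Estimation Tasks and Optimal Recovery

### 2.1 The Model

Let $V$ be a real vector space, $H$ a separable Hilbert space with norm $|\cdot|$, and $A:V\to H$ a linear map. We observe

$$Y=Af+\sigma Z, \tag{2}$$

where $\sigma>0$ is known and $Z$ has independent $N(0,1)$ coordinates in an orthonormal basis of $H$. This covers white noise and linear inverse problems. It also covers (1), with $Af=(f(x_i))$, $|v|^2=n^{-1}\sum v_i^2$ and $\sigma=\epsilon/\sqrt n$.

A *loss* is a seminorm $\|\cdot\|$ on $V$, which may take the value $\infty$. An estimator is a $V$-valued function of the data, possibly randomized, whose losses are measurable. For a nonempty class $F\subset V$ and $q\ge2$, put

$$\mathcal R(\hat f,F)=\sup_{f\in F}\big(E_f\|\hat f-f\|^q\big)^{1/q},\qquad R(F)=\inf_{\hat f}\mathcal R(\hat f,F).$$

Subscripts indicate the loss. From Section 4 on we take $q=2$, so that risks are root mean squared errors. The letter $C$ denotes an absolute constant unless stated otherwise.

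A *task* is a convex class $F_i$ together with a loss $\|\cdot\|_i$. Classes and losses may be repeated among tasks. Given $K$ tasks and target risks $r_1,\dots,r_K\in(0,\infty)$, define

$$\kappa=\inf_{\hat f}\max_i\frac{\mathcal R_i(\hat f,F_i)}{r_i},\qquad \kappa_{\rm sep}=\max_i\frac{R_i(F_i)}{r_i}.$$

Thus $\kappa$ is the factor by which the targets must be relaxed for one estimator to meet them all. The factor $\kappa_{\rm sep}$ allows a separate estimator for each task.

### 2.2 Optimal Recovery

In the deterministic problem, we receive $x\in H$ and must produce $g\in V$. For each $i$, this $g$ should be close in the $i$th loss to every $f\in F_i$ whose image is near $x$. The best possible accuracy at noise radius $\rho$ is

$$\kappa_{\rm rec}(\rho)=\sup_{x\in H}\ \inf_{g\in V}\ \max_i\ \sup_{f\in F_i}\ \frac{\|g-f\|_i}{r_i}\,e^{-|x-Af|^2/\rho^2}. \tag{3}$$

For a convex class that is symmetric, meaning $F=-F$, we also use the modulus of continuity

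$$\omega(F;\rho)=\sup\{\|f\|:\ f\in F,\ |Af|\le\rho\}.$$

Convexity gives

$$\omega(F;\lambda\rho)\le\lambda\,\omega(F;\rho),\qquad\lambda\ge1. \tag{4}$$

## 3 When Several Tasks Can Be Solved Together

**Theorem 1** *For any $K$ tasks, any targets and any $q\ge2$,*

$$\max\Big\{\kappa_{\rm sep},\ \tfrac13\kappa_{\rm rec}(\sigma\sqrt q)\Big\}\ \le\ \kappa\ \le\ 6\kappa_{\rm sep}+2\kappa_{\rm rec}\big(8\sigma\sqrt{q+\log K}\big). \tag{5}$$

*If the classes have a common point, then*

$$\kappa\le6\kappa_{\rm sep}+16\sqrt{1+q^{-1}\log K}\ \kappa_{\rm rec}(\sigma\sqrt q). \tag{6}$$

For classes with a common point, the theorem determines $\kappa$ up to a constant when $K$ is bounded, and for every $K$ when $q\ge\log K$. The constants do not depend on the dimension, the operator, the classes or the losses. One need not know the individual minimax risks, or which estimators attain them.

**Remark 1** The factor $\sqrt{\log K}$ in (6) cannot be reduced. Take $V=H=\mathbb R^K$, $A=I$, $q=2$, Euclidean loss and $r_i=\sigma$, and let $F_i$ be the $i$th coordinate axis. Then $\kappa_{\rm sep}\le1$, and the choice $g=x$ gives $\kappa_{\rm rec}(\sigma\sqrt2)\le1$. Fano's inequality for the points $\sigma\sqrt{\log K}\,e_i$ shows that $\kappa$ is at least of order $\sqrt{\log K}$.

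When all tasks share one loss, only pairs of functions matter. Put

$$\Delta(\rho)=\max_{i,j}\ \sup_{f\in F_i,\ f'\in F_j}\ \frac{\|f-f'\|}{r_j+r_i\exp(|Af-Af'|^2/\rho^2)}.$$

**Corollary 1** *If all $K$ tasks have the same loss, then*

$$\max\Big\{\kappa_{\rm sep},\ \tfrac13\Delta(\sigma\sqrt q)\Big\}\le\kappa\le6\kappa_{\rm sep}+4\Delta\big(16\sigma\sqrt{q+\log K}\big).$$

So, for a fixed number of convex classes with a common point, the two-point argument of Brown and Low (1996) gives the correct order of the cost of adaptation under every seminorm loss.

With different losses, pairs do not suffice. Take $V=\mathbb R^2$, $A=0$ and three singleton classes, with losses that measure the distances to the three lines bounding a triangle. Any two of the tasks can be solved without error, but not all three.

## 4 A Denoising Estimator and Its Optimality

### 4.1 The Estimator

Let $\mathcal F$ be a finite family of symmetric convex classes, and let $\|\cdot\|_1,\dots,\|\cdot\|_L$ be losses. We assume that all minimax risks and moduli are finite, and consider two cases.

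**(a)** $\mathcal F$ is a *chain*, that is, it is totally ordered by inclusion. Put $\gamma=1$.

**(b)** $V=H$, $A=I$, and the classes are *solid* in a common orthonormal basis. This means that a class containing $f$ contains every vector whose coefficients are no larger in absolute value. Put $\gamma=\sqrt L$.

Fix $N\ge\max\{20,\,L\cdot\#\mathcal F\}$ and let $\tau=\sigma\sqrt{\log N}$. The estimator $\hat f^*$ is defined in three steps.

1. Replace $Y$ by the statistic $X\in H$ given by Proposition 1 of Section 7, applied to all class–loss pairs. If $|X|<16\tau$, return $\hat f^*=0$.

2. Otherwise put $t(X)=16\tau+\min_{F\in\mathcal F}\operatorname{dist}(X,AF)$. Call a class $F$ *active* if $\operatorname{dist}(X,AF)<t(X)$. For each loss $\ell$, choose an active class $F^\ell$ that minimizes $\omega_\ell(F;\tau)$.

3. Return a point $\hat f^*\in\bigcap_\ell F^\ell$ with $|X-A\hat f^*|\le\gamma\,t(X)$.

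Lemma 2 shows that the last step is possible. Steps 2 and 3 follow the classical idea of interpolatory recovery (Micchelli and Rivlin, 1977).

### 4.2 Upper and Lower Bounds

Write $\bar\omega_\ell=\max_{F\in\mathcal F}\omega_\ell(F;\tau)$.

**Theorem 2** *In cases (a) and (b), $P_0(\hat f^*=0)\ge1-1/N$. Moreover, for every $F\in\mathcal F$ and every $\ell$,*

$$\mathcal R_\ell(\hat f^*,F)\le C\big\{R_\ell(F)+\gamma\,\omega_\ell(F;\tau)+\gamma\,\bar\omega_\ell/N\big\}. \tag{7}$$

The matching lower bound is a standard change of measure.

**Theorem 3** *Let $N\ge20$ and $\tau=\sigma\sqrt{\log N}$. Let $F$ be symmetric and convex, with $\omega=\omega(F;\tau)<\infty$. Every estimator with $P_0(\|\hat f\|>\omega/4)\le1/N$ satisfies*

$$\mathcal R(\hat f,F)\ge\max\{R(F),\ \omega/6\}.$$

The hypothesis holds if $P_0(\hat f=0)\ge1-1/N$. It also holds if the risk at zero is at most $\omega/(4\sqrt N)$, as happens when the estimator adapts to a much smaller class.

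Suppose that $\mathcal F$ is a chain and that $\bar\omega_\ell\le N\{R_\ell(F)+\omega_\ell(F;\tau)\}$ for all $F$ and $\ell$. Then the two bounds agree. Up to an absolute constant, $\hat f^*$ is as good as every estimator with the same denoising guarantee, on every class and under every loss. The competitor may even be designed for that one class and loss.

**Remark 2** For classes that are not nested, global and local losses can conflict, and the order $\sqrt L$ in case (b) cannot be improved in general. Section 7.4 gives an example, based on the superefficiency argument of Cai (2008).

## 5 Global and Local Adaptivity

### 5.1 Arbitrary Nested Scales

Consider (1) on a regular grid of $n$ points in the torus $\mathbb T^d$, and regard $f$ as a function on the grid. The subscript $p$ refers to the $L_p$ norm for the uniform probability measure on the grid. The subscript $x$ refers to the loss $|f(x)|$.

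**Theorem 4** *Let $n\ge20$ and $\sigma=\epsilon/\sqrt n$. Let $\mathcal F$ be any chain, finite or infinite, of symmetric convex classes. There is one estimator $\hat f$ with $P_0(\hat f\equiv0)\ge1-1/n$ such that the following hold for every $F\in\mathcal F$.*

(i). *At every design point $x$,*

$$\mathcal R_x(\hat f,F)\le C\big\{R_x(F)+\omega_x(F;\sigma\sqrt{\log n})+\sigma\big\}.$$

(ii). *For every $1\le p\le2$,*

$$\mathcal R_p(\hat f,F)\le C\big\{R_p(F)+\sigma\sqrt{\log n}\big\}.$$

(iii). *If $F$ is translation invariant, then for every $1\le p\le\infty$ and $0<\eta\le1$,*

$$\mathcal R_p(\hat f,F)\le C\eta^{-1/2}\big\{R_p(F)+\sigma n^{\eta}\big\}.$$

By Theorem 3, no estimator with this denoising guarantee improves on (i), apart from the constant and the parametric term $\sigma$. For a Hölder ball of order $\alpha$ in one dimension, the bound is the familiar $(\log n/n)^{\alpha/(1+2\alpha)}$. Global minimaxity, optimal pointwise adaptation and removal of pure noise are therefore compatible on every such chain, up to the nearly parametric terms shown.

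### 5.2 Anisotropic Classes

We next treat a scale that is not nested. Consider white noise on $\mathbb T^d$, so that $V=H=L_2(\mathbb T^d)$, $A=I$ and $\sigma=n^{-1/2}$. The Nikol'skii class $\mathcal N(\beta,\nu,M)$ consists of the $f\in L_2$ such that, for $j=1,\dots,d$ and all $h$,

$$\|f\|_{\nu_j}\le M,\qquad \|D_{j,h}^{k_j}f\|_{\nu_j}\le M|h|^{\beta_j}.$$

Here $D_{j,h}$ is the difference operator with step $h$ in the $j$th variable, and $k_j$ is the smallest integer greater than $\beta_j$.

**Theorem 5** *Fix $s>0$ and a finite set $\mathcal P\subset[1,\infty]$. There are estimators $\hat f_n$, depending only on $(d,s,\mathcal P)$, such that $P_0(\hat f_n\equiv0)\to1$ and*

$$\limsup_{n\to\infty}\frac{\mathcal R_p(\hat f_n,\mathcal N)}{R_p(\mathcal N)}<\infty.$$

*This holds for every $p\in\mathcal P$ and every $\mathcal N=\mathcal N(\beta,\nu,M)$, with $\beta\in(0,\infty)^d$, $\nu\in(1,\infty)^d$ and $M>0$, that is bounded in the Besov space $B^s_{p,\infty}$.*

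The number $s$ may be arbitrarily small. Lepski (2015) constructs adaptive kernel estimators for anisotropic Nikol'skii classes and a given $p$, with logarithmic gaps remaining in boundary cases. Theorem 5 does not exclude the boundary between the dense and sparse zones, because its proof never evaluates $R_p(\mathcal N)$.

## 6 Concluding Remarks

For convex classes in Gaussian noise, the cost of serving several losses and classes is governed by a deterministic problem with very little noise. On a chain of symmetric classes, one recovery rule solves that problem for all losses.

This also explains why global and local adaptation differ. Under translation invariance, a perturbation of small energy and large $L_p$ norm has many well separated translates. The logarithm needed for adaptation is then already part of the minimax risk. At a fixed point, translates give no such lower bound.

There are three limitations. First, $X$ comes from a separation and compactness argument, and we give no efficient algorithm, whereas *BlockShrink* runs in linear time. Second, the classes must be convex. Third, the constant in case (b) grows with the number of losses. Our results therefore do not recover the ability of *BlockShrink* to adapt to a different local Hölder class at every point at once.

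## 7 Proofs

### 7.1 Preparatory Results

The upper bounds rest on Proposition 1, whose proof is given last. Let $R^*(F)\le R(F)$ denote the supremum of $R(F')$ over finite subsets $F'\subset F$.

**Proposition 1** *Consider $K$ tasks, $q\ge2$, and numbers $b_i\in(0,\infty)$ with $b_i\ge R_i^*(F_i)$. There is a statistic $X$, taking countably many values in $H$, with the following property. For every $i$ and $f\in F_i$ there is a map $h=h_{i,f}$ into $F_i$ such that*

$$\big(E_f\|h(X)-f\|_i^q\big)^{1/q}\le6b_i, \tag{8}$$

$$E_f\exp\Big(\frac{|X-Ah(X)|^2}{32\sigma^2}\Big)\le4\sqrt{K+1}. \tag{9}$$

*In addition, $E_0\exp(|X|^2/(32\sigma^2))\le4\sqrt{K+1}$.*

The maps $h$ depend on $f$ and are used only in the analysis. The statistic $X$ is common to all tasks.

Write $E^x$ for expectation when $Y=x+\sigma Z$, $x\in H$. These laws are mutually absolutely continuous.

**Lemma 1** *For $U\ge0$, $q\ge2$ and $x,x'\in H$,*

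$$E^xU\le(E^{x'}U^q)^{1/q}\exp\Big(\frac{|x-x'|^2}{2(q-1)\sigma^2}\Big).$$

This is Hölder's inequality applied to the Gaussian likelihood ratio.

**Lemma 2** *Assume case (a) or (b).*

(i). *If $F,F'\in\mathcal F$ and $u\in F+F'$, then for every loss*

$$\|u\|\le2\max\{\omega(F;|Au|),\ \omega(F';|Au|)\}.$$

(ii). *If $F^1,\dots,F^L\in\mathcal F$ and $\operatorname{dist}(x,AF^\ell)<t$ for all $\ell$, then some $g\in\bigcap_\ell F^\ell$ satisfies $|x-Ag|\le\gamma t$.*

*Proof:* For a chain, $u/2$ lies in the larger of the two classes, and $g$ can be taken in the smallest $F^\ell$.

In the solid case write $u=v+v'$ with $v\in F$ and $v'\in F'$. Split each coefficient $u_k$ in the proportions $|v_k|:|v'_k|$. The two resulting vectors lie in $F$ and $F'$, and each has length at most $|u|$. This proves (i).

For (ii), choose $h^\ell\in F^\ell$ with $|x-h^\ell|<t$, and put

$$g_k=\operatorname{sign}(x_k)\min\{|x_k|,|h^1_k|,\dots,|h^L_k|\}.$$

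Then $g$ lies in every $F^\ell$, and $|x_k-g_k|\le\max_\ell|x_k-h_k^\ell|$. Hence $|x-g|^2\le Lt^2$. ∎

**Lemma 3** *Let $V=H$ be the space $L_2$ on the torus or on a regular grid in it, and let $A=I$. Suppose that $F$ is symmetric, convex and translation invariant. Then, for $n\ge2$, $1\le p\le\infty$ and $0<\eta\le1$,*

$$\omega_p(F;\sigma\sqrt{\log n})\le C\eta^{-1/2}\{R_p(F)+\sigma n^\eta\}.$$

*Proof:* Put $\rho=\sigma\sqrt{\log n}$. Take $u\in F$ with $\|u\|_2\le\rho$, and let $a=\|u\|_p$. If $a=\infty$, no estimator has finite risk at both $0$ and $u$, so $R_p(F)=\infty$. If $a\le32\rho n^{\eta/2}$, then $a\le32\eta^{-1/2}\sigma n^\eta$, since $\log n\le n^\eta/\eta$. So assume $32\rho n^{\eta/2}<a<\infty$.

The set $S=\{|u|>a/8\}$ has measure at most $64\rho^2/a^2\le n^{-\eta}/16$. For $p<\infty$, let $Q$ be the probability measure with density $|u|^p/a^p$. For $p=\infty$, let $Q$ be uniform on $\{|u|>a/2\}$. The average of $Q(S+w)$ over shifts $w$ equals the measure of $S$. Hence

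$$B=\{w:Q(S+w)>1/2\}$$

has measure at most $n^{-\eta}/8$.

Let $w\notin B$ and $u_w=u(\cdot-w)$. On the complement of $S+w$, the function $u$ has $L_p$ norm at least $a/2$, while $|u_w|\le a/8$. Thus $\|u-u_w\|_p\ge3a/8$.

Choose shifts successively, with $w_{j+1}\notin\bigcup_{i\le j}(w_i+B)$. This yields $m=\lceil8n^\eta\rceil$ translates that are $3a/8$-separated. The functions $\sqrt\eta\,u_{w_j}$ belong to $F$, and their laws have Kullback–Leibler divergence at most $\frac12\eta\log n\le\frac12\log m$ from $P_0$. By Fano's inequality, every test among them has average error probability at least

$$1-\frac{\frac12\log m+\log2}{\log m}\ge\frac16.$$

Therefore $R_p(F)^2\ge\frac16(3\sqrt\eta\,a/16)^2$. ∎

### 7.2 Proof of Theorem 1 and Corollary 1

*Lower bound.* Clearly $\kappa\ge\kappa_{\rm sep}$. Let $\kappa<k<\infty$, and take an estimator with risks at most $kr_i$. Fix $x\in H$ and write $e(f)=\exp(|x-Af|^2/(q\sigma^2))$. Since $2(q-1)\ge q$, Lemma 1 gives

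$$E^x\|\hat f-f\|_i\le kr_i\,e(f),\qquad f\in F_i. \tag{10}$$

Fix $\delta>0$ and choose $f_i\in F_i$ with $e(f_i)\le(1+\delta)\inf_{F_i}e$. Consider independent copies of $\hat f$ under the law with mean $x$. Apply the law of large numbers to the $K$ variables $\|\hat f-f_i\|_i$. By convexity, some finite average $g$ of realized copies satisfies

$$\|g-f_i\|_i\le(1+\delta)kr_i\,e(f_i)\quad\text{for all }i.$$

For $f\in F_i$, (10) also gives $\|f_i-f\|_i\le kr_i\{e(f_i)+e(f)\}$. Hence

$$\|g-f\|_i\le\{(2+\delta)(1+\delta)+1\}\,kr_i\,e(f).$$

Letting $\delta\downarrow0$ and $k\downarrow\kappa$ shows that $\kappa_{\rm rec}(\sigma\sqrt q)\le3\kappa$.

*Upper bound.* Put $\rho=8\sigma\sqrt{q+\log K}$. We may assume that the right side of (5) is finite. Take $k_1>\kappa_{\rm sep}$ and $k_2>\kappa_{\rm rec}(\rho)$. By (3), there is a map $g:H\to V$ with

$$\|g(x)-h\|_i\le k_2r_i\,e^{|x-Ah|^2/\rho^2}\quad\text{for all }x,\ i\text{ and }h\in F_i.$$

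Apply Proposition 1 with $b_i=k_1r_i$, and set $\hat f=g(X)$. Its losses are measurable because $X$ takes countably many values.

For $f\in F_i$, let $\xi=|X-Ah(X)|$ with $h=h_{i,f}$. Then

$$\|\hat f-f\|_i\le\|h(X)-f\|_i+k_2r_i\,e^{\xi^2/\rho^2}.$$

Put $a=q/\{2(q+\log K)\}\le1$, and note that $\log(4\sqrt{K+1})\le q+\log K$. By (9) and Jensen's inequality,

$$E_fe^{q\xi^2/\rho^2}=E_fe^{a\xi^2/(32\sigma^2)}\le(4\sqrt{K+1})^a\le e^{q/2}.$$

Together with (8), this bounds the risk by $(6k_1+\sqrt e\,k_2)r_i$, which proves (5).

If the classes have a common point, translate it to $0$. Then $f\in F_i$ implies $f/\lambda\in F_i$ for $\lambda\ge1$. Replacing a recovery map $g(x)$ by $\lambda g(x/\lambda)$ shows that $\kappa_{\rm rec}(\lambda\rho)\le\lambda\kappa_{\rm rec}(\rho)$ for every $\rho>0$. This gives (6).

*Corollary 1.* It suffices to show that

$$\Delta(\rho)\le\kappa_{\rm rec}(\rho)\le2\Delta(2\rho).$$

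For the first inequality, take $x=Af'$ in (3) and use the triangle inequality.

For the second, fix $x$ and put $v(i,f)=r_i\exp(|x-Af|^2/\rho^2)$ for $f\in F_i$. Let $f\in F_i$ and $f'\in F_j$. By symmetry we may suppose that $|x-Af|\ge|x-Af'|$, so that $|Af-Af'|\le2|x-Af|$. Then

$$\|f-f'\|\le\Delta(2\rho)\{v(i,f)+v(j,f')\}.$$

Now take $g=f$, where $(i,f)$ minimizes $v$ to within a factor $1+\delta$, and let $\delta\downarrow0$. ∎

### 7.3 Proof of Theorem 2

We prove (7) with $R_\ell^*$ in place of $R_\ell$. A loss with $\bar\omega_\ell=0$ vanishes on every class and may be ignored. For the other losses, apply Proposition 1 with $b=R_\ell^*(F)+\bar\omega_\ell/N$.

Since $K\le N$ and $N\ge20$, we have $4\sqrt{K+1}\le N$. Markov's inequality gives $P_0(|X|\ge16\tau)\le N^{-7}$, which proves the denoising property.

Fix $F$, $\ell$ and $f\in F$. Write $h=h(X)$ and $\xi=|X-Ah|$. By (9), $P_f(\xi\ge u\tau)\le N^{1-u^2/32}$ for $u>0$. Consequently,

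$$P_f(\xi\ge16\tau)\le N^{-7},\qquad E_f(16+\xi/\tau)^4\le C. \tag{11}$$

If $|X|<16\tau$, then $\hat f^*=0$ and $|Ah|\le16\tau+\xi$. By (4),

$$\|\hat f^*-h\|_\ell\le(16+\xi/\tau)\,\omega_\ell(F;\tau).$$

Otherwise $t(X)\le16\tau+\xi$, so $|A(\hat f^*-h)|\le2\gamma(16\tau+\xi)$. Since $\hat f^*-h\in F^\ell+F$, Lemma 2(i) and (4) give

$$\|\hat f^*-h\|_\ell\le4\gamma(16+\xi/\tau)\max\{\omega_\ell(F;\tau),\ \omega_\ell(F^\ell;\tau)\}.$$

When $\xi<16\tau$, the class $F$ is active, and the maximum equals $\omega_\ell(F;\tau)$. Thus, in all cases,

$$\|\hat f^*-h\|_\ell\le4\gamma(16+\xi/\tau)\big\{\omega_\ell(F;\tau)+\bar\omega_\ell\,I(\xi\ge16\tau)\big\}.$$

By (11) and the Cauchy–Schwarz inequality, the root mean square of the right side is at most $C\gamma\{\omega_\ell(F;\tau)+\bar\omega_\ell N^{-7/4}\}$. Adding (8) completes the proof. ∎

### 7.4 Proof of Theorem 3 and Remark 2

Let $f\in F$ with $|Af|\le\tau/2$. Lemma 1 with $q=2$ yields

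$$P_f(\|\hat f\|>\omega/4)\le N^{-1/2}N^{1/8}\le1/2.$$

The risk at $f$ is therefore at least $(\|f\|-\omega/4)/\sqrt2$. By (4), the supremum of $\|f\|$ over such $f$ is at least $\omega/2$. Since $4\sqrt2<6$, Theorem 3 follows.

For Remark 2, let $V=H=\mathbb R^k$, $A=I$ and $N=e^k$, with $k$ large, so that $\tau=\sigma\sqrt k$. The classes are $\mathbb R^k$ and the hyperplanes $\{f_\ell=0\}$. The $L=k+1$ losses are the Euclidean norm and the coordinate losses $|f_\ell|$. Suppose that an estimator satisfies (7) with some $1\le\gamma\le\sqrt L$.

On the $\ell$th hyperplane, the $\ell$th coordinate loss has $R_\ell=\omega_\ell=0$, while $\bar\omega_\ell=\tau$. Hence, throughout that hyperplane,

$$P(|\hat f_\ell|>\tau/4)\le16C^2L/N^2\le1/N.$$

The point $f=(\tau/2,\dots,\tau/2)$ is at distance $\tau/2$ from each hyperplane. By the change of measure above, each coordinate has risk at least $\tau/6$ at $f$. The Euclidean risk is then at least $\sqrt k\,\tau/6$, whereas (7) bounds it by $3C\gamma\tau$. So $\gamma\ge\sqrt k/(18C)$. ∎

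### 7.5 Proof of Theorem 4

Use the $n$ pointwise losses and the $L_p$ losses for which $1/p$ is a multiple of $1/\lceil\log n\rceil$. There are $L\le2n$ of them. Let $N=n^4$, so that $\tau=2\sigma\sqrt{\log n}$, and put

$$v_\ell(F)=R_\ell^*(F)+\omega_\ell(F;\tau)+\sigma.$$

Every loss is at most $\sqrt n\,\|\cdot\|_2$. The raw data therefore have risk at most $n\sigma$, and every modulus is at most $\sqrt n\,\tau\le2n\sigma$. Thus $\sigma\le v_\ell(F)\le4n\sigma$.

For each $\ell$ and $0\le k\le\lceil\log_2(4n)\rceil$, let $G_{\ell,k}$ be the union of all $F\in\mathcal F$ with $v_\ell(F)\le2^k\sigma$. Omit empty unions. Since $v_\ell$ is monotone, these are unions of initial segments of $\mathcal F$. They therefore form a chain of symmetric convex classes.

Every finite subset of $G_{\ell,k}$ lies in one member of the union. By the definitions of $R^*$ and $\omega$, it follows that $v_\ell(G_{\ell,k})\le2^k\sigma$.

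The number of class–loss pairs is at most $4n^2(\log_2n+4)\le N$, and $\bar\omega_\ell/N\le\sigma$. Apply Theorem 2 to this finite chain, in the form proved in Section 7.3. For each $\ell$, every $F\in\mathcal F$ lies in some $G_{\ell,k}$ with $2^k\sigma\le2v_\ell(F)$. Hence

$$\mathcal R_\ell(\hat f^*,F)\le Cv_\ell(F). \tag{12}$$

On the grid, $\|f\|_p\le\|f\|_{p'}\le e\|f\|_p$ whenever $0\le1/p-1/p'\le1/\log n$. So (12) extends to all $p\in[1,\infty]$.

Part (i) now follows from (4). Part (ii) follows because $\omega_p(F;\tau)\le\tau$ for $p\le2$. Part (iii) follows from (4) and Lemma 3. ∎

### 7.6 Proof of Theorem 5

In this proof constants may depend on all parameters except $n$.

Use the full tensor product basis of periodized Meyer wavelets. Let $\Pi_{j,l}$ be the projection onto level $l\ge0$ in the $j$th variable, with the constant function included in level $0$. Let $P_J$ project onto the span $V_J$ of the basis functions whose levels are all below $J$. We use the following standard facts (Nikol'skii, 1975; Meyer, 1992).

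* The basis is unconditional in $L_r(\mathbb T^d)$ for $1<r<\infty$.
* The norm defining $\mathcal N$ is equivalent to $\max_j\sup_l2^{l\beta_j}\|\Pi_{j,l}f\|_{\nu_j}$. This is the Jackson–Bernstein characterization, applied in each variable.
* For $f\in V_J$ and $1\le r\le r'\le\infty$, we have $\|f\|_r\le\|f\|_{r'}\le C_d2^{Jd(1/r-1/r')}\|f\|_r$.
* For $1\le p\le\infty$, we have $\|f-P_Jf\|_p\le C2^{-Js}\|f\|_{B^s_{p,\infty}}$.

Define

$$\|f\|_{\beta,\nu}=\sup_T\ \max_j\ \sup_l\ 2^{l\beta_j}\|\Pi_{j,l}Tf\|_{\nu_j},$$

where $T$ ranges over all multiplications of the coefficients by numbers in $[-1,1]$. The balls of this norm are solid. By the first two facts, it is equivalent to the Nikol'skii norm when $\nu\in(1,\infty)^d$. By the third, changing each $\beta_j$ and $1/\nu_j$ by at most $1/J$ changes its restriction to $V_J$ by a bounded factor.

Let $J=\lceil s^{-1}\log_2n\rceil$. Let $\mathcal F_n$ consist of the classes

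$$\{f\in V_J:\|f\|_{\beta',\nu'}\le M'\},$$

where $\beta_j'\in[0,n]$ and $1/\nu_j'\in[0,1]$ are multiples of $1/J$, and $M'\in\{1,\dots,n\}$. The size of $\mathcal F_n$ is polynomial in $n$, and $\bar\omega_p\le C2^{Jd/2}\tau$. Choose $b=b(d,s,\mathcal P)$ so large that $N=n^b$ is admissible in Theorem 2(b) and $\bar\omega_p/N\le C/n$.

Replace the coefficients of $Y$ outside $V_J$ by independently simulated noise. The new data follow (2) with signal $P_Jf$. Let $\hat f_n$ be the estimator of Theorem 2 applied to them. Then $P_0(\hat f_n\equiv0)\to1$.

Fix $\mathcal N$ and $p$ as in the theorem. For large $n$, the norm equivalences give a class $G\in\mathcal F_n$ with

$$P_J\mathcal N\subset G\subset C_1\mathcal N,$$

where $C_1\ge1$ does not depend on $n$. Dividing the data by $C_1$ and adding noise shows that $R_p(C_1\mathcal N)\le C_1R_p(\mathcal N)$. Also $\omega_p(C_1\mathcal N;\tau)\le C_1\omega_p(\mathcal N;\tau)$. Theorem 2, the fourth fact, (4) and Lemma 3 now give, for each fixed $0<\eta\le1$,

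$$\mathcal R_p(\hat f_n,\mathcal N)\le C\{R_p(\mathcal N)+\omega_p(\mathcal N;\tau)+n^{-1}\}\le C\{R_p(\mathcal N)+n^{-1/2+\eta}\}.$$

Finally, $\mathcal N$ contains a ball of $C^k(\mathbb T^d)$, where $k=\max_jk_j$. The classical lower bound for such a ball under $L_1$ loss gives $R_p(\mathcal N)\ge cn^{-k/(2k+d)}$ for some $c>0$. Choosing $\eta=d/(4k+2d)$ absorbs the last term. ∎

### 7.7 Proof of Proposition 1

We first construct $X$ for given priors and then remove the priors by duality. Averaging posterior means over time comes from progressive mixtures (Barron, 1987; Yang, 2000). Identity (13) is the Hellinger process identity (Jacod and Shiryaev, 2003). Its relative entropy counterpart is the mismatched estimation formula of Verdú (2010).

Rescale $A$ so that $\sigma=1$. Add a task with index $0$, class $F_0=\{0\}$, the zero loss and $b_0=1$. Since $R_i^*(F_i)<\infty$ and the laws are equivalent, $\|f-f'\|_i<\infty$ for all $f,f'\in F_i$.

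*Step 1: Posterior means under different priors are close in $H$.* Let $\pi_i$ be a finitely supported prior on $F_i$, for $0\le i\le K$. Let $H_0$ be the finite dimensional span of the images of their supports. Consider the process

$$Y_t=tAf+W_t,\qquad0\le t\le1,$$

where $W$ is standard Brownian motion in $H_0$. We identify $Y_1$ with the projection of $Y$ onto $H_0$. Write $\mathbf E_i$ for expectation when $f\sim\pi_i$.

Under this prior, the density of the path up to time $t$ with respect to Wiener measure is

$$U_i(t)=\int\exp\big(\langle Af,Y_t\rangle-t|Af|^2/2\big)\,\pi_i(df).$$

Put $U=(K+1)^{-1}\sum_iU_i$. Let $\phi_i(t)=\mathbf E_i[f\mid Y_t]$, which is a finite convex combination of points of $F_i$. Define

$$\mu_i=A\phi_i,\qquad\mu=\frac{\sum_iU_i\mu_i}{\sum_iU_i}.$$

These processes are bounded. Under Wiener measure, Itô's formula gives $dU_i=U_i\langle\mu_i,dY\rangle$ and $dU=U\langle\mu,dY\rangle$. Thus $U_i(1)=\mathcal E(\mu_i)$ and $U(1)=\mathcal E(\mu)$, where

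$$\mathcal E(v)=\exp\Big(\int_0^1\langle v,dY\rangle-\frac12\int_0^1|v|^2dt\Big).$$

Expanding the squares gives

$$\sqrt{U_i(1)U(1)}\ \exp\Big(\frac18\int_0^1|\mu-\mu_i|^2dt\Big)=\mathcal E\Big(\frac{\mu+\mu_i}2\Big). \tag{13}$$

The right side has mean one under Wiener measure. Since $U_i\le(K+1)U$, we have $U_i\le\sqrt{K+1}\sqrt{U_iU}$. Therefore

$$\mathbf E_i\exp\Big(\frac18\int_0^1|\mu-\mu_i|^2dt\Big)\le\sqrt{K+1}. \tag{14}$$

*Step 2: Each posterior mean is accurate in its own loss.* Fix $t\in[1/2,1]$ and a point $f^\circ$ in the support of $\pi_i$. As $f$ ranges over that support, the points

$$\tilde f=f^\circ+\sqrt t\,(f-f^\circ)$$

form a finite subset of $F_i$. The vector $Y_t/\sqrt t+(1-\sqrt t)Af^\circ$, completed by independent noise on $H_0^\perp$, is an observation from (2) with parameter $\tilde f$.

Hence, for every $b>b_i$, there is a randomized estimator $S$ based on $Y_t$ with

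$$(\mathbf E_i\|S-f\|_i^q)^{1/q}\le b/\sqrt t.$$

Let $f'$ be a draw from the posterior, conditionally independent of $f$ and $S$ given $Y_t$. Then $\|S-f'\|_i$ has the same law as $\|S-f\|_i$, and $\phi_i(t)-f=\mathbf E_i[f'-f\mid Y_t,f]$. Apply Jensen's and Minkowski's inequalities, and let $b\downarrow b_i$. This gives

$$(\mathbf E_i\|\phi_i(t)-f\|_i^q)^{1/q}\le(\mathbf E_i\|f'-f\|_i^q)^{1/q}\le2\sqrt2\,b_i\le3b_i. \tag{15}$$

*Step 3: Averaging over time.* Given $Y_1$ and $f$, the path is a Brownian bridge whose law does not depend on $f$. The following are therefore functions of the observed data:

$$X_\pi=E\Big[2\int_{1/2}^1\mu(t)\,dt\ \Big|\ Y_1\Big],\qquad T_i=E\Big[2\int_{1/2}^1\phi_i(t)\,dt\ \Big|\ Y_1\Big].$$

The statistic $X_\pi$ is bounded, and $T_i\in F_i$ by convexity. By the Cauchy–Schwarz inequality,

$$\Big|2\int_{1/2}^1(\mu-\mu_i)\,dt\Big|^2\le2\int_0^1|\mu-\mu_i|^2dt.$$

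Jensen's inequality, (14) and (15) now yield

$$\mathbf E_i\|T_i-f\|_i^q\le(3b_i)^q,\qquad\mathbf E_i\,e^{|X_\pi-AT_i|^2/16}\le\sqrt{K+1}. \tag{16}$$

*Step 4: Removing the priors.* For $f\in F_i$ and $x\in H$, define

$$\Phi_{i,f}(x)=\inf_{h\in F_i}\Big\{\frac{\|h-f\|_i^q}{(3b_i)^q}+\frac{e^{|x-Ah|^2/16}}{\sqrt{K+1}}\Big\}. \tag{17}$$

The expression in braces is jointly convex in $(x,h)$, so $\Phi_{i,f}$ is convex. Taking $h=f$ shows that it is bounded on bounded sets, and hence continuous. By (16),

$$\int E_f\Phi_{i,f}(X_\pi)\,\pi_i(df)\le2,\qquad0\le i\le K. \tag{18}$$

Let $\mathcal J$ be a finite set of pairs $(i,f)$ with $f\in F_i$. We claim that some bounded statistic $X$ has $E_f\Phi_{i,f}(X)<3$ for every $(i,f)\in\mathcal J$.

Consider the vectors in $\mathbb R^{\mathcal J}$ that dominate $(E_f\Phi_{i,f}(X))_{\mathcal J}$ coordinatewise for some bounded $X$. They form a convex set. If the claim fails, this set is disjoint from $(-\infty,3)^{\mathcal J}$. Separation then gives probability weights $\lambda_{i,f}$ such that

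$$\sum_{\mathcal J}\lambda_{i,f}\,E_f\Phi_{i,f}(X)\ge3\quad\text{for all bounded }X.$$

Let $\pi_i$ be proportional to $\lambda_{i,\cdot}$, or any point mass on $F_i$ if these weights vanish. By (18), the sum is at most $2$ at $X=X_\pi$. This contradiction proves the claim.

Now consider the sets

$$\mathcal C_{i,f}=\{X\in L_2(P_0;H):E_f\Phi_{i,f}(X)\le3\}.$$

They are convex. They are also closed: a norm convergent sequence has a subsequence converging $P_0$-almost surely, hence $P_f$-almost surely, and Fatou's lemma applies. They are therefore weakly closed.

The set $\mathcal C_{0,0}$ is bounded, because $\Phi_{0,0}(x)=e^{|x|^2/16}/\sqrt{K+1}$. So it is weakly compact. By the claim, the family has the finite intersection property. Thus one statistic $X^\circ$ belongs to every $\mathcal C_{i,f}$.

*Step 5: Rounding.* Let $X$ be the first point of a fixed dense sequence in $H$ that lies within distance $1$ of $X^\circ$. Let $\Phi'_{i,f}$ be defined as in (17), with $32$ in place of $16$. Since $|X-Ah|^2\le2|X^\circ-Ah|^2+2$,

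$$E_f\Phi'_{i,f}(X)\le3e^{1/16}<3.5.$$

For each of the countably many values $x$ of $X$, choose $h(x)\in F_i$ attaining $\Phi'_{i,f}(x)$ to within $1/2$. Then

$$E_f\Big\{\frac{\|h(X)-f\|_i^q}{(3b_i)^q}+\frac{e^{|X-Ah(X)|^2/32}}{\sqrt{K+1}}\Big\}\le4.$$

Since $4^{1/q}\le2$, this gives (8) and (9). The case $i=0$ gives the last assertion of the proposition. ∎
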